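\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Vt}{V_{\rm tail}}
\newcommand{\Err}{\mathcal E}

\title{\bf Sharp observation horizons for delayed reward attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that must travel to collect a reward keeps receiving information on
the way, and it is not obvious how many of these observations a planner has to
anticipate. We study this question for a choice between a known reward and an
uncertain one, with equally spaced Gaussian observations and a bounded cost of
reward attainment. Wang, Vladimirsky and Bizyaeva obtained a finite observation
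horizon when waiting for one observation costs more than reaching either
reward. For belief-independent dynamics, and with observation noise allowed to
depend on the state, we replace their condition by a necessary and sufficient
one. We also identify the first stage after which further observations have no
value in any state. Under frequent sampling no such stage exists. We prove
that, at every sampling rate, planning for only $N$ observations nevertheless
loses at most $\exp(-\Omega(N^3))$, with explicit constants. The exponent $3$
is exact whenever the state cannot cross half of its domain between
observations. For the linear integrator with constant noise, we find the
critical sampling period and, below it, the exact coefficient of $N^3$. The
cubic upper bound extends to belief-dependent dynamics if the value without
observations is uniformly Lipschitz in the belief.
\end{abstract}

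\section{Introduction}

Animals and robots often choose between targets while already moving
\cite{Sridhar}. Each step toward one target makes the other more expensive to
reach, while evidence collected along the way may still call for a reversal.
Optimal behavior can be computed by dynamic programming, backward from the last
observation. When observations continue indefinitely, however, the planner has
to decide where this recursion should start.

If the chosen reward is available instantly, the question belongs to classical
sequential analysis. Chernoff \cite{Chernoff} studied sequential tests for the
sign of a normal mean. Ray \cite{Ray} bounded the maximum sample size of Bayes
sequential procedures, and Chick and Frazier \cite{Chick} give a deterministic
bound on the stopping time for selection with known sampling variance. Other
models allow a declared decision to be revised at a price
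\cite{Zhitlukhin,Xu}. When a reward has to be reached, the price of a revision
depends on the state, and observations arrive even after the controller has
stopped waiting for them.

Wang, Vladimirsky and Bizyaeva \cite{WVB} formulated this problem and proved
the only truncation theorem for it that we know of. Suppose that observations
of constant variance $\sigma^2$ arrive every $\tau$ seconds, time costs $d$ per
second, the dynamics do not depend on the belief, and either reward can be
reached at cost at most $\bar C$. Their Theorem~1 states that if
$d\tau>\bar C$, then observations after the first
\begin{equation}
\left\lceil \frac12\left(-1+\sqrt{1+\frac{2\sigma^2}{\pi(d\tau-\bar C)^2}}
\right)\right\rceil
\label{eq:old}
\end{equation}
have no value in any state. The hypothesis implies that the whole domain can be
crossed between two observations. It therefore excludes agents that necessarily
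observe while in transit.

We remove this hypothesis. For belief-independent dynamics with bounded
attainment cost, we first determine exactly when, and from which stage on, the
conclusion of \cite{WVB} holds. It can fail at every stage, so a general result
has to bound the loss caused by truncation. We show that, for constant variance
and every $\tau>0$, planning for $N$ observations loses at most
\[
\frac{\sigma}{\sqrt{2\pi N}}
\exp\left\{-\frac{2d^2\tau^2}{3\sigma^2}(N^2-1)
\left(N-\frac{12\bar C+6\sigma}{d\tau}\right)\right\},
\]
and that neither the cubic order nor the coefficient $2/3$ can be improved in
general. The required horizon thus grows at most like the cube root of the
number of correct digits. Informally, an optimal controller stays active only
if its estimate keeps moving by about $2d\tau$ or more per period. At stage $j$
such a move has probability roughly $\exp(-2d^2\tau^2j^2/\sigma^2)$, and these
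probabilities multiply.

The model is recalled in \S\ref{s:problem}. The exact horizon and the upper
bounds are derived in \S\ref{s:horizon}, where we allow state-dependent noise
and, under a Lipschitz hypothesis, belief-dependent dynamics. Lower bounds, the
sharp asymptotics for the linear integrator and two examples follow in
\S\ref{s:sharp}. Open questions are listed in \S\ref{s:conclusions}.

\section{Problem Formulation}
\label{s:problem}

\subsection{Dynamics and Observation Model}

We use the model of \cite{WVB}. The state obeys $\dot z=f(z,u;\mu)$ and must
remain in $\mathcal Z=[z_{\min},z_{\max}]$. Controls are measurable with values
in a closed set $\mathcal U\subseteq\mathbb R$, and $f$ is continuous and
locally Lipschitz in $z$. The controller pays $d+cu^2$ per unit time, with
$c,d>0$, until it chooses to terminate at a boundary. It then collects an
unknown reward $K_1^\star$ at $z_{\max}$ or a known reward $K_2$ at $z_{\min}$.

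At times $t_j=(j-1)\tau$, $1\le j\le n$, it observes $K_1^\star$ in independent
Gaussian noise of variance $\sigma^2(z(t_j))$, where $\sigma(\cdot)$ is Borel
and $0<\sigma_{\min}\le\sigma(z)\le\sigma_{\max}<\infty$. The belief is
$\mathcal N(\mu,P)$, with $P=\sigma^2(z(0))$ after the first observation. A
\emph{stage-$j$ state} is a triple $x=(z,\mu,P)$ with $z\in\mathcal Z$,
$\mu\in\mathbb R$ and $\sigma_{\min}^2/j\le P\le\sigma_{\max}^2/j$. If the next
observation is taken at $z'$, the next state $x'=(z',\mu',P')$ is given by
\begin{equation}
\mu'=\mu+s\xi,\qquad P'=P-s^2,\qquad s^2=\frac{P^2}{P+\sigma^2(z')},
\label{eq:update}
\end{equation}
where $\xi$ always denotes a standard normal variable. Since $s$ increases with
$P$, at stage $j$ we have
\begin{equation}
\frac{\underline\sigma^2}{j(j+1)}\le s^2\le\frac{\bar\sigma^2}{j(j+1)},
\qquad
\underline\sigma=\frac{\sigma_{\min}^2}{\sigma_{\max}},\quad
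\bar\sigma=\frac{\sigma_{\max}^2}{\sigma_{\min}}.
\label{eq:s}
\end{equation}
For constant noise, $\underline\sigma=\bar\sigma=\sigma$.

We write $a^\pm=\max(\pm a,0)$ and
\[
M(\mu)=\max(\mu,K_2),\qquad q_j=\frac{\sigma_{\max}}{\sqrt{2\pi j}},\qquad
G(s,a)=\E(s\xi-|a|)^+ .
\]
The function $G$ increases with $s$, decreases with $|a|$, and satisfies
\begin{gather}
\E\max(a_1+s\xi,a_2)=\max(a_1,a_2)+G(s,a_1-a_2),
\label{eq:G1}\\
s\Pr(\xi\ge1+|a|/s)\le G(s,a)\le\frac{s}{\sqrt{2\pi}}\,e^{-a^2/(2s^2)}.
\label{eq:G2}
\end{gather}

\subsection{Optimal Control Problem}

Let $V_j^{(n)}(x)$ be the optimal expected reward, net of running costs, just
after the $j$th of $n$ observations. Let $\Vt(z,\mu)$ be the optimal value when
no observations remain, so that $V_n^{(n)}=\Vt$. The following assumption from
\cite{WVB} is in force throughout.

\begin{assumption}[Bounded reward-attainment cost]
\label{as:cost}
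There is $\bar C<\infty$ such that, from every $(z,\mu)$ and with the belief
held fixed, the boundary offering $M(\mu)$ can be reached at running cost at
most $\bar C$.
\end{assumption}

It implies
\begin{equation}
M-\bar C\le\Vt\le M.
\label{eq:tailbounds}
\end{equation}

A \emph{leg} $\gamma$ is an admissible trajectory of duration $\tau$, together
with its control. We denote its initial point by $z$, its endpoint by $z'$ and
its running cost by $\ell\ge d\tau$. We assume that some leg exists, since
otherwise a second observation is never taken. Let $Q(z,\mu)\le\Vt(z,\mu)$ be
the supremum of returns of paths that terminate within time $\tau$, with
$\sup\emptyset=-\infty$. The dynamic programming principle over one period
reads, for $j<n$,
\begin{equation}
V_j^{(n)}(x)=\max\Big\{Q(z,\mu),\ \sup_\gamma W_j^{(n)}(x,\gamma)\Big\},
\qquad
W_j^{(n)}(x,\gamma)=-\ell+\E V_{j+1}^{(n)}(x'),
\label{eq:dp}
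\end{equation}
where $\gamma$ ranges over legs from $z$. We call $\gamma$
\emph{$\zeta$-optimal} if $W_j^{(n)}(x,\gamma)\ge V_j^{(n)}(x)-\zeta$. Such legs
exist for all $\zeta>0$ when $V_j^{(n)}(x)>Q(z,\mu)$.

The \emph{slack} of a leg is $\rho=\Vt(z,\mu)+\ell-\Vt(z',\mu)$. Dynamic
programming for the tail problem gives
\begin{equation}
\rho\ge0,\qquad\text{and}\qquad
\inf_\gamma\rho=0\ \text{ whenever }\ Q(z,\mu)<\Vt(z,\mu).
\label{eq:slack}
\end{equation}
We measure the effect of truncation by
\[
\Err_N=\sup_{n\ge N}\ \sup_{z,\mu}\
\big|V_1^{(n)}(z,\mu,\sigma^2(z))-V_1^{(N)}(z,\mu,\sigma^2(z))\big|.
\]
Constants in $O(\cdot)$ may depend on the model, but not on $j$, $N$, $n$ or
the state.

\subsection{Belief-Independent Dynamics}

Except in \S\ref{s:belief}, we take $f=f(z,u)$. Let
$C_1(z),C_2(z)\in[0,\bar C]$ be the infimal costs of reaching $z_{\max}$ and
$z_{\min}$. Then
\[
\Vt(z,\mu)=\max\{\mu-C_1(z),\,K_2-C_2(z)\}.
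\]
Define the \emph{gap} between the two options, and the \emph{detours} of a leg
relative to each, by
\[
g=\mu-C_1(z)-K_2+C_2(z),\qquad r_i=\ell+C_i(z')-C_i(z)\ge0 .
\]
The gap at the end of the leg, before the next observation, is $g'=g-r_1+r_2$,
and $|r_1-r_2|\le2\bar C$. Substitution gives the first identity below, and
$2\min(a_1,a_2)=a_1+a_2-|a_1-a_2|$ gives the second:
\begin{equation}
\rho=\min(r_1+g^-,\,r_2+g^+),\qquad |g'|=|g|+r_1+r_2-2\rho .
\label{eq:gap}
\end{equation}
The next lemma is the standard comparison with no information and with perfect
information.

\begin{lemma}
\label{lem:basic}
The function $V_j^{(n)}$ is convex in $\mu$ and nondecreasing in $n$. Moreover,
\begin{gather}
0\le V_j^{(n)}(x)-\Vt(z,\mu)\le G(\sqrt P,g)\le q_j,
\label{eq:Vb}\\
G(s,g')-\rho\le W_j^{(n)}(x,\gamma)-\Vt(z,\mu)\le G(\sqrt P,g')-\rho
\qquad(j<n).
\label{eq:Wb}
\end{gather}
\end{lemma}

\begin{proof}
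Admissible paths do not depend on $\mu$, so \eqref{eq:dp} preserves convexity.
Put $U(x)=\E\Vt(z,\mu+\sqrt P\xi)$, which equals $\Vt(z,\mu)+G(\sqrt P,g)$ by
\eqref{eq:G1}. Clearly $\Vt\le V_n^{(n)}\le U$. If
$\Vt\le V_{j+1}^{(n)}\le U$, then averaging over $\mu'$ and using $s^2+P'=P$
gives
\[
\Vt(z',\mu)+G(s,g')\le\E V_{j+1}^{(n)}(x')\le U(z',\mu,P),
\]
which is \eqref{eq:Wb}. Its left side and \eqref{eq:slack} give
$V_j^{(n)}\ge\Vt$. Since a leg has nonnegative slack at every belief,
$-\ell+U(z',\mu,P)\le U(x)$, and hence $V_j^{(n)}\le U$. The last inequality in
\eqref{eq:Vb} follows from \eqref{eq:G2}. Finally,
$V_n^{(n+1)}\ge\Vt=V_n^{(n)}$, and \eqref{eq:dp} propagates this inequality
backward.
\end{proof}

A policy for the truncated problem remains admissible when later observations
are ignored. Planning for $N$ observations therefore loses at most $\Err_N$.

\section{Truncating the Observation Horizon}
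\label{s:horizon}

\subsection{Exact Truncation}

The argument in \cite{WVB} charges $\bar C$ for commitment and nothing for
travel after the next observation. Detours let us keep both costs exactly. For
any leg,
\begin{equation}
-\ell+\E\Vt(z',\mu')-\Vt(z,\mu)=\E\max(g+s\xi-r_1,\,-r_2)-g^+ .
\label{eq:onestep}
\end{equation}
The right side is nondecreasing in $g$ for $g\le0$ and nonincreasing for
$g\ge0$. Its maximum over $\mu$ is thus attained at $g=0$. By \eqref{eq:G1},
the supremum of \eqref{eq:onestep} over $z$, $\mu$ and $\gamma$ is
\begin{equation}
H(P)=\sup_\gamma\big\{G(s,r_1-r_2)-\min(r_1,r_2)\big\}.
\label{eq:H}
\end{equation}
Here $\gamma$ ranges over legs from all initial points, and $s$ is given by
\eqref{eq:update}. The function $H$ is nondecreasing. Set
\[
\delta=\inf_\gamma\min(r_1,r_2),\qquad
N^*=\inf\{j\ge1: H(\sigma_{\max}^2/j)\le0\}.
\]
Both quantities can be computed without solving the stochastic control problem.

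\begin{theorem}[Exact observation horizon]
\label{thm:exact}
Suppose that Assumption~\ref{as:cost} holds and $f=f(z,u)$.
\begin{enumerate}
\item[(i)] For $j<n$, the identity $V_j^{(n)}=\Vt$ holds at every stage-$j$
state if and only if $j\ge N^*$. In particular, $\Err_N=0$ for $N\ge N^*$.
\item[(ii)] $N^*$ is finite if and only if $\delta>0$, and then
\begin{equation}
N^*\le\left\lceil\frac12\left(-1+\sqrt{1+\frac{2\bar\sigma^2}{\pi\delta^2}}
\right)\right\rceil .
\label{eq:Nbound}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency follows by the one-step look-ahead induction used in
\cite{WVB}. Let $j\ge N^*$ and suppose $V_{j+1}^{(n)}=\Vt$, which is true for
$j+1=n$. Then $W_j^{(n)}-\Vt\le H(P)\le0$ for every leg. Thus
$V_j^{(n)}\le\Vt$, and \eqref{eq:Vb} gives equality. For $N\ge N^*$, the
recursions for $V^{(n)}$ and $V^{(N)}$ consequently agree at stage $N$ and at
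all earlier stages.

If $j<N^*$, take $P=\sigma_{\max}^2/j$. Some $z$, $\mu$ and $\gamma$ make
\eqref{eq:onestep} positive. Since $V_{j+1}^{(n)}\ge\Vt$, we obtain
$V_j^{(n)}(z,\mu,P)>\Vt(z,\mu)$.

(ii) By \eqref{eq:s}, \eqref{eq:G2} and $|r_1-r_2|\le2\bar C$,
\[
G\Big(\frac{\underline\sigma}{j+1},\,2\bar C\Big)-\delta
\le H\Big(\frac{\sigma_{\max}^2}{j}\Big)
\le\frac{\bar\sigma}{\sqrt{2\pi j(j+1)}}-\delta .
\]
If $\delta=0$, the left side is positive for every $j$. If $\delta>0$, the
right side is nonpositive at the index given in \eqref{eq:Nbound}.
\end{proof}

Every leg has $r_i\ge d\tau-\bar C$, so $\delta\ge d\tau-\bar C$. Hence
Theorem~\ref{thm:exact} contains the cutoff \eqref{eq:old}. It also identifies
the obstruction to such a cutoff: $\delta=0$ means that the next observation
can be collected at an arbitrarily small detour on the way to one of the
rewards.

\subsection{Truncation at an Arbitrary Sampling Rate}

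When $\delta=0$, late observations retain some value, but an optimal controller
is unlikely to be active when they arrive. To quantify this, we look for a
bounded potential that increases on average as long as the controller
continues. The next lemma is an exponential drift argument in the spirit of
Hajek \cite{Hajek}, with an exponent that grows quadratically in the stage. It
uses Gaussian concentration \cite[Theorem~5.5]{BLM}: if $F$ is $L$-Lipschitz,
then for all $\theta\in\mathbb R$,
\begin{equation}
\log\E e^{\theta F(\xi)}\le\theta\,\E F(\xi)+\theta^2L^2/2 .
\label{eq:conc}
\end{equation}
The lemma does not require belief-independent dynamics.

\begin{lemma}
\label{lem:drift}
Let $e_j\ge0$ and $\Psi_j$, $1\le j\le N$, be functions of the stage-$j$ state.
Suppose that the $\Psi_j$ are $\Lambda$-Lipschitz in $\mu$, with $\Lambda>0$,
and take values in a common interval of length $R$. Let $b>0$ and
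$\beta_j\ge0$. Suppose that whenever $j<N$ and $e_j(x)>0$, for every
sufficiently small $\zeta>0$ some leg from $x$ satisfies
\begin{equation}
e_j(x)\le\E e_{j+1}(x')+\zeta,\qquad
\E\Psi_{j+1}(x')\ge\Psi_j(x)+b-\beta_j-\zeta .
\label{eq:drift}
\end{equation}
Then
\begin{equation}
\sup e_1\le\sup e_N\cdot\exp\bigg\{-\frac{b}{\Lambda^2\bar\sigma^2}
\Big[\frac{b(N^3-N)}6-RN(N-1)-\sum_{j<N}j(j+1)\beta_j\Big]\bigg\}.
\label{eq:driftbound}
\end{equation}
If $\beta_j=O(1/j)$, the exponent is $-b^2N^3/(6\Lambda^2\bar\sigma^2)+O(N^2)$.
\end{lemma}

\begin{proof}
After adding a common constant, $0\le\Psi_j\le R$. Define
\[
\theta_j=\frac{b\,j(j-1)}{\Lambda^2\bar\sigma^2},\qquad
A_N=e^{\theta_NR}\sup e_N,\qquad
A_j=A_{j+1}e^{-\theta_{j+1}(b/2-\beta_j)} .
\]
We claim that $e_j\le A_je^{-\theta_j\Psi_j}$. This holds for $j=N$. Assume it
for $j+1$, let $e_j(x)>0$, and take a leg satisfying \eqref{eq:drift}. Given
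the leg, $z'$ and $P'$ are deterministic, so $\Psi_{j+1}(x')$ is a
$\Lambda s$-Lipschitz function of $\xi$. By \eqref{eq:s},
$\theta_{j+1}\Lambda^2s^2\le b$. Thus \eqref{eq:conc} gives
\[
e_j(x)-\zeta\le A_{j+1}\,\E e^{-\theta_{j+1}\Psi_{j+1}(x')}
\le A_{j+1}\,e^{-\theta_{j+1}(\Psi_j(x)+b/2-\beta_j-\zeta)} .
\]
Letting $\zeta\to0$ and using $\theta_{j+1}\Psi_j\ge\theta_j\Psi_j$ proves the
claim. Since $\theta_1=0$, we have $e_1\le A_1$. This is
\eqref{eq:driftbound}, because $\sum_{j<N}j(j+1)=(N^3-N)/3$.
\end{proof}

The value function is a natural potential, since along an optimal leg its
expectation increases by exactly the cost paid. We make it bounded by
subtracting a function of $\mu$, chosen so that the difference has Lipschitz
constant $1/2$.

\begin{theorem}[Cubic truncation bound]
\label{thm:cubic}
Suppose that Assumption~\ref{as:cost} holds and $f=f(z,u)$. Let $\tau>0$ be
arbitrary and put $N_0=(12\bar C+6\bar\sigma)/(d\tau)$. Then, for every
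$N\ge1$,
\begin{equation}
\Err_N\le\frac{\sigma_{\max}}{\sqrt{2\pi N}}
\exp\left\{-\frac{2d^2\tau^2}{3\bar\sigma^2}(N^2-1)(N-N_0)\right\}.
\label{eq:cubic}
\end{equation}
In particular, for $0<\alpha<q_1$, we have $\Err_N\le\alpha$ as soon as
\[
N\ge N_0+1+\left(\frac{3\bar\sigma^2}{2d^2\tau^2}\log\frac{q_1}{\alpha}
\right)^{1/3}.
\]
\end{theorem}

\begin{proof}
Fix $n\ge N$. Put $R=2(\bar C+q_1)$ and
\[
h(\mu)=\max\Big\{K_2-\frac R2,\ \frac{\mu+K_2}2,\ \mu-\frac R2\Big\},\qquad
\Psi_j=V_j^{(n)}-h,\qquad e_j=V_j^{(n)}-V_j^{(N)}\ge0 .
\]
We check the hypotheses of Lemma~\ref{lem:drift}.

\emph{Range.} By \eqref{eq:tailbounds} and \eqref{eq:Vb},
\begin{equation}
M-\bar C\le V_j^{(n)}\le M+q_1 .
\label{eq:sandwich}
\end{equation}
Since $M-R/2\le h\le M$, the values of $\Psi_j$ lie in $[-\bar C,\,q_1+R/2]$,
an interval of length $R$.

\emph{Lipschitz constant.} Convexity and \eqref{eq:sandwich} imply that all
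slopes of $V_j^{(n)}$ in $\mu$ lie in $[0,1]$. By \eqref{eq:sandwich}, its
chord over $[K_2-R,K_2]$ has slope at most $(\bar C+q_1)/R=1/2$. Its chord over
$[K_2,K_2+R]$ has slope at least $(R-\bar C-q_1)/R=1/2$. On the three intervals
separated by $K_2-R$ and $K_2+R$, its slopes therefore lie in $[0,\frac12]$,
$[0,1]$ and $[\frac12,1]$, respectively. The slopes of $h$ on these intervals
are $0$, $\frac12$ and $1$. Hence $\Lambda=1/2$ is valid.

\emph{Drift.} If $j<N$ and $e_j(x)>0$, then $V_j^{(n)}(x)>Q(z,\mu)$, so the
$n$-observation problem has a $\zeta$-optimal leg. The same leg is available in
the $N$-observation problem, which gives the first inequality in
\eqref{eq:drift}. The function $h(\mu)-\mu/2$ is $\frac12$-Lipschitz, so
$\E h(\mu')\le h(\mu)+s/\sqrt{2\pi}$. Therefore
\begin{equation}
\E\Psi_{j+1}(x')\ge\Psi_j(x)+\ell-\frac{\bar\sigma}{\sqrt{2\pi j(j+1)}}-\zeta .
\label{eq:gain}
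\end{equation}
We may take $b=d\tau$ and $\beta_j=\bar\sigma/\sqrt{2\pi j(j+1)}$.

Now $\sum_{j<N}\sqrt{j(j+1)}\le(N^2-1)/2$, so the bracket in
\eqref{eq:driftbound} is at least
\[
\frac{N^2-1}{6}\Big(d\tau N-6R-\frac{3\bar\sigma}{\sqrt{2\pi}}\Big)
\ge\frac{d\tau}{6}(N^2-1)(N-N_0).
\]
Here we used $\sigma_{\max}\le\bar\sigma$ and $15/\sqrt{2\pi}<6$. Since
$\sup e_N\le q_N$ by \eqref{eq:Vb}, this proves \eqref{eq:cubic}. The last
assertion follows from $(N^2-1)(N-N_0)\ge(N-N_0-1)^3$ for $N\ge N_0+1$.
\end{proof}

\subsection{Belief-Dependent Dynamics}
\label{s:belief}

If $f$ depends on $\mu$, an observation alters the motion and cannot be
ignored. The proof of Lemma~\ref{lem:basic} then no longer applies. The
recursion \eqref{eq:dp} remains valid, with universally measurable value
functions as usual for Borel models \cite{BS}. Backward induction with
\eqref{eq:tailbounds} and \eqref{eq:slack} shows that each $V_j^{(n)}-M$ is
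bounded. We now build the potential from the tail value.

\begin{theorem}
\label{thm:belief}
Let $f=f(z,u;\mu)$ and suppose that Assumption~\ref{as:cost} holds. If
$\Psi=\Vt-M$ is $\Lambda$-Lipschitz in $\mu$ for every $z$, with $\Lambda>0$,
then for every $\tau>0$,
\[
\Err_N\le\exp\left\{-\frac{d^2\tau^2}{6\Lambda^2\bar\sigma^2}N^3+O(N^2)\right\}
\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Note that $-\bar C\le\Psi\le0$. For $|\lambda|\le1$, let
$B_\lambda=M+(1-\lambda)\Psi$. This function is $(1+2\Lambda)$-Lipschitz in
$\mu$, and along any leg
\begin{equation}
-\ell+B_\lambda(z',\mu)=B_\lambda(z,\mu)-\lambda\ell-(1-\lambda)\rho .
\label{eq:barrier}
\end{equation}
Put $\lambda_j=(1+2\Lambda)\bar\sigma/(jd\tau)$, and fix $j$ with
$\lambda:=\lambda_j\le1$. At every stage $i\ge j$, \eqref{eq:s} gives
\[
|\E B_{\pm\lambda}(z',\mu')-B_{\pm\lambda}(z',\mu)|\le\lambda d\tau
\le\lambda\ell .
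\]
We claim that $B_{-\lambda}\le V_i^{(n)}\le B_\lambda$ for $j\le i\le n$. This
holds for $i=n$, as $B_{-\lambda}\le\Vt\le B_\lambda$. If it holds for $i+1$,
then \eqref{eq:barrier} yields
\[
B_{-\lambda}(z,\mu)-(1+\lambda)\rho\le W_i^{(n)}(x,\gamma)\le B_\lambda(z,\mu).
\]
The upper bound for $i$ follows from $Q\le\Vt$. The lower bound follows because
either $Q=\Vt$ or $\inf_\gamma\rho=0$. Consequently,
\begin{equation}
|V_i^{(n)}-\Vt|\le\lambda_j\bar C\qquad(j\le i\le n).
\label{eq:close}
\end{equation}

Apply Lemma~\ref{lem:drift} with $e_j=|V_j^{(n)}-V_j^{(N)}|$, $\Psi_j=\Psi$ and
$b=d\tau$. If $e_j(x)>0$, the larger of the two values exceeds $Q$. A
$\zeta$-optimal leg for that problem satisfies the first inequality in
\eqref{eq:drift}. If $\lambda_j\le1$, apply \eqref{eq:close} to that problem at
stages $j$ and $j+1$, and use $\E M(\mu')\le M(\mu)+\bar\sigma/j$. This gives
the second inequality with $\beta_j=2\lambda_j\bar C+\bar\sigma/j$. For the
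finitely many other $j$, it holds trivially with $\beta_j=d\tau+\bar C$. Thus
$\beta_j=O(1/j)$. By \eqref{eq:close}, $\sup e_N\le\bar C$ for large $N$, and
the result follows.
\end{proof}

For instance, the hypotheses hold for $\dot z=a(\mu)u$, $|u|\le u_{\max}$, if
$a$ is Lipschitz and $\inf a>0$. The attainment costs are then those of the
linear integrator divided by $a(\mu)$.

\section{Sharpness and Examples}
\label{s:sharp}

\subsection{A Lower Bound under Frequent Sampling}

We return to $f=f(z,u)$. To bound $\Err_N$ from below, we find observations
that keep a nearly optimal controller active until stage $N$. We first show
that such a controller wastes very little motion. Define
\[
\eta_j(a)=2q_j\exp\Big\{-\frac{j}{2\sigma_{\max}^2}
\big[(|a|+d\tau-4q_j)^+\big]^2\Big\}.
\]
This is nonincreasing in $|a|$ and tends to zero as $|a|\to\infty$. Also,
$\eta_j(0)$ decays exponentially in $j$.

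\begin{lemma}
\label{lem:slack}
At stage $j<n$, every $\zeta$-optimal leg with $\zeta\le\eta_j(g)/2$ has
$\rho\le\eta_j(g)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Vb} and \eqref{eq:Wb}, $\rho\le G(\sqrt P,g')+\zeta\le2q_j$. If
$z'\ge z$, every path from $z'$ to $z_{\min}$ passes through $z$, so
$C_2(z')\ge C_2(z)$ and $r_2\ge\ell$. If $z'\le z$, then likewise
$r_1\ge\ell$. Hence $r_1+r_2\ge d\tau$, and \eqref{eq:gap} gives
$|g'|\ge|g|+d\tau-4q_j$. By \eqref{eq:G2}, $G(\sqrt P,g')\le\eta_j(g)/2$, and
the claim follows.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $S_1,S_2,\ldots$ be nonempty Borel sets of pairs $(z,\mu)$ on which $Q<\Vt$
and $|g|\le g_0$, for a constant $g_0$. Suppose that from every stage-$j$ state
with $(z,\mu)\in S_j$, every leg with $\rho\le\eta_j(g)$ satisfies
$\Pr[(z',\mu')\in S_{j+1}]\ge\kappa_j>0$. Then
\[
\log\Err_N\ge\sum_{j<N}\log\kappa_j-O(N^2).
\]
\end{lemma}

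\begin{proof}
Let $e_j=V_j^{(N+1)}-V_j^{(N)}\ge0$, and let $\underline e_j$ be its infimum
over stage-$j$ states with $(z,\mu)\in S_j$. From $S_N$ there are legs of
arbitrarily small slack, all with $|g'|\le g_0+2\bar C$. Thus \eqref{eq:Wb} and
\eqref{eq:G2} give
\[
\underline e_N\ge G\big(\underline\sigma/(N+1),\,g_0+2\bar C\big)
\ge e^{-O(N^2)}.
\]
For $j<N$ and $(z,\mu)\in S_j$, we have $V_j^{(N)}\ge\Vt>Q$. So the
$N$-observation problem has a $\zeta$-optimal leg, and Lemma~\ref{lem:slack}
applies to it for small $\zeta$. Using this leg in the problem with $N+1$
observations gives
$e_j(x)\ge\E e_{j+1}(x')-\zeta\ge\kappa_j\underline e_{j+1}-\zeta$. Hence
$\underline e_j\ge\kappa_j\underline e_{j+1}$. Finally,
$\Err_N\ge\underline e_1$.
\end{proof}

\begin{theorem}[The cubic order is exact]
\label{thm:lower}
Suppose that Assumption~\ref{as:cost} holds, $f=f(z,u)$, and
$\tau\sup|f|<(z_{\max}-z_{\min})/2$. Then
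\[
-\frac{6\bar C^2}{\underline\sigma^2}N^3-O(N^2)\le\log\Err_N
\le-\frac{2d^2\tau^2}{3\bar\sigma^2}N^3+O(N^2).
\]
In particular, no finite truncation is exact.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:cubic}. Since $f$ is bounded, $\bar C>0$.
Let $z_{\rm mid}$ be the midpoint of $\mathcal Z$, and let every $S_j$ be
\[
\{z\le z_{\rm mid},\ \mu-K_2\in[2\bar C,3\bar C]\}\ \cup\
\{z>z_{\rm mid},\ K_2-\mu\in[2\bar C,3\bar C]\}.
\]
On this set $|g|\le4\bar C$, and the boundary offering $M(\mu)$ cannot be
reached within time $\tau$. Hence $Q\le M-2\bar C<\Vt$. For any endpoint $z'$,
the values of $\mu'$ leading to $S_{j+1}$ form an interval of length $\bar C$
within distance $6\bar C$ of $\mu$. By \eqref{eq:s}, Lemma~\ref{lem:lower}
applies with
\[
\kappa_j=\frac{\bar C}{\bar\sigma\sqrt{2\pi}}
\exp\big\{-18\bar C^2j(j+1)/\underline\sigma^2\big\}.
\qedhere
\]
\end{proof}

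\subsection{The Linear Integrator}

Consider the linear model of \cite{WVB}, with $\dot z=u$, $|u|\le u_{\max}$ and
$\mathcal Z=[-\varepsilon,\varepsilon]$. The most economical speed and its cost
per unit distance are
\[
v=\min\big(\sqrt{d/c},\,u_{\max}\big),\qquad p=\frac{d+cv^2}{v}.
\]
For every admissible $u$,
\[
d+cu^2-pu=c\,(v-u)\Big(\frac d{cv}-u\Big)\ge c(u-v)^2,
\]
because either $d/(cv)=v$ or $u\le v<d/(cv)$. Apply this to $u$ and to $-u$,
integrate, and use Jensen's inequality. A path of duration $T$ and displacement
$y$ then satisfies
\begin{equation}
\text{cost}\mp py\ge c\,(y\mp vT)^2/T .
\label{eq:path}
\end{equation}
The controls $u\equiv\pm v$ cost exactly $p|y|$. Hence
$C_1(z)=p(\varepsilon-z)$, $C_2(z)=p(\varepsilon+z)$, and
Assumption~\ref{as:cost} holds with $\bar C=2p\varepsilon$. For a leg with
$y=z'-z$, we obtain $g'=g+2py$ and
\begin{equation}
r_1=\ell-py\ge\frac c\tau(y-v\tau)^2,\qquad
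r_2=\ell+py\ge\frac c\tau(y+v\tau)^2 .
\label{eq:lin}
\end{equation}

\begin{theorem}[Threshold and exact rate]
\label{thm:linear}
Consider the linear integrator with constant observation variance $\sigma^2$.
\begin{enumerate}
\item[(i)] $N^*$ is finite if and only if $\tau>2\varepsilon/v$.
\item[(ii)] If $\tau<2\varepsilon/v$, then
\begin{equation}
\log\Err_N=-\frac{2(d+cv^2)^2\tau^2}{3\sigma^2}\,N^3+O(N^2).
\label{eq:rate}
\end{equation}
Consequently, as $\alpha\to0$, the smallest $N$ with $\Err_N\le\alpha$ is
\[
\left(\frac{3\sigma^2\log(1/\alpha)}{2(d+cv^2)^2\tau^2}\right)^{1/3}+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $v\tau>2\varepsilon$, then $|y|\le2\varepsilon$ and \eqref{eq:lin} give
$\delta\ge c(v\tau-2\varepsilon)^2/\tau>0$. Otherwise, the control $u\equiv v$
started at $-\varepsilon$ is a leg with $r_1=0$, so $\delta=0$. Apply
Theorem~\ref{thm:exact}(ii).

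(ii) Put $b=pv\tau=(d+cv^2)\tau$.

\emph{Upper bound.} For small $\zeta$, Lemma~\ref{lem:slack} and \eqref{eq:gap}
show that the legs chosen in the proof of Theorem~\ref{thm:cubic} have
$\min(r_1,r_2)\le\rho\le\eta_j(0)$. By \eqref{eq:lin},
\[
\ell\ge p|y|\ge b-p\sqrt{\tau\eta_j(0)/c}.
\]
Inserting this in \eqref{eq:gain}, we can apply Lemma~\ref{lem:drift} with this
$b$, with $\Lambda=1/2$ and with $\beta_j=O(1/j)$. This gives the upper bound
in \eqref{eq:rate}.

\emph{Lower bound.} We make the controller shuttle between points near
$-v\tau/2$ and $v\tau/2$. Let $m_j=m/j$ and $w_j=\sqrt{\tau\eta_j(m_j)/c}$.
Choose the constant $m$ so large that
\[
\eta_j(0)<m_j\ \text{ for all }j,\qquad
\sum_{j\ge1}w_j<\varepsilon-\frac{v\tau}2 .
\]
The first condition can be met because $\eta_j(0)$ decays exponentially. The
second can be met by dominated convergence, since each $w_j\to0$ as
$m\to\infty$. Define
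\[
S_j=\Big\{(z,\mu):\ \Big|z-(-1)^j\frac{v\tau}2\Big|\le\sum_{i<j}w_i,\quad
m_j\le(-1)^{j+1}g\le2m_j\Big\}.
\]
We verify the hypotheses of Lemma~\ref{lem:lower} for odd $j$. The even case is
its mirror image.

On $S_j$ we have $g>0$ and $\varepsilon-z>v\tau$. Termination at $-\varepsilon$
returns at most $\Vt-g$. By \eqref{eq:path}, termination at $\varepsilon$
within time $\tau$ returns at most $\Vt-c(\varepsilon-z-v\tau)^2/\tau$. Thus
$Q<\Vt$.

Next take a leg with $\rho\le\eta_j(g)$. Then $\rho\le\eta_j(m_j)<m_j\le g$, so
\eqref{eq:gap} forces $\rho=r_1$. By \eqref{eq:lin}, $|y-v\tau|\le w_j$. Hence
$z'$ satisfies the position constraint of $S_{j+1}$, and
$|g'|\le2b+2m_j+2pw_j$. The gap after the observation is $g'+s\xi$, where
$s^2=\sigma^2/(j(j+1))$. It lies in $[-2m_{j+1},-m_{j+1}]$ when $s\xi$ belongs
to an interval of length $m_{j+1}$ whose points have absolute value at most
$D_j=2b+4m_j+2pw_j$. We may therefore take
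\[
\kappa_j=\frac{m_{j+1}}{s\sqrt{2\pi}}\,e^{-D_j^2/(2s^2)} .
\]
Since $D_j=2b+O(1/j)$ and $m_{j+1}/s\ge m/(\sigma\sqrt2)$, we have
$\log\kappa_j\ge-2b^2j^2/\sigma^2-O(j)$. Lemma~\ref{lem:lower} now gives the
lower bound in \eqref{eq:rate}.

Taking cube roots in \eqref{eq:rate} gives
$\big(3\sigma^2\log(1/\Err_N)/(2b^2)\big)^{1/3}=N+O(1)$, which proves the last
assertion.
\end{proof}

As $u_{\max}\to0$, the coefficient in \eqref{eq:rate} tends to
$2d^2\tau^2/(3\sigma^2)$. The factor $2/3$ in Theorem~\ref{thm:cubic} therefore
cannot be replaced by a larger universal constant, even if $N_0$ is enlarged.

\subsection{Two Examples}

The example following Theorem~1 of \cite{WVB} has $c=0.08$, $d=0.05$,
$\varepsilon=0.1$, $u_{\max}=1$, $\tau=1$ and $\sigma=0.5$, and the cutoff
obtained there is $8$. For the linear integrator, the expression in braces in
\eqref{eq:H} equals $\E|s\xi/2+py|-\ell$. At $j=3$, the stationary leg makes it
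positive, since $s/\sqrt{2\pi}>0.057>d\tau$. For $j=4$ we use
$\E|\xi+a|\le\sqrt{2/\pi}\,(1+a^2/2)$, which follows by differentiating twice
in $a$. With $s^2=0.0125$ and $p^2y^2\le0.00064$, it gives
\[
\E|s\xi/2+py|\le\frac s{\sqrt{2\pi}}\Big(1+\frac{2p^2y^2}{s^2}\Big)
<0.0492<d\tau .
\]
The exact horizon is thus $N^*=4$. If $\tau$ is allowed to vary, the condition
$d\tau>\bar C$ requires $\tau>4\varepsilon/v\approx0.506$. The true threshold
is $2\varepsilon/v\approx0.253$.

Next take the constant-variance model of \cite[\S IV-B]{WVB}, with $c=d=0.1$,
$\varepsilon=0.3$, $u_{\max}=2$ and $\sigma=0.25$, and let observations
continue every $\tau=0.2$ seconds. Here $\tau<2\varepsilon/v=0.6$, so every
truncation loses some value. With $\bar C=0.12$, Theorem~\ref{thm:cubic} gives
$N_0=147$ and $\Err_{148}<10^{-42}$, however many observations are scheduled.
We have not tried to optimize the offset $N_0$.

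\section{Conclusion}
\label{s:conclusions}

For belief-independent dynamics with bounded attainment cost, observations
eventually become worthless in every state precisely when the detour needed to
collect one is bounded away from zero. Without that condition, the loss from
planning for $N$ observations is still at most $\exp(-\Omega(N^3))$. This order
is exact under sufficiently frequent sampling. For the linear integrator with
constant noise and $\tau<2\varepsilon/v$, the horizon needed for a given
accuracy is determined up to an additive constant.

Three questions remain. At the critical period $\tau=2\varepsilon/v$ we have
shown that $N^*=\infty$, but have no matching lower bound on $\Err_N$. We have
not identified the coefficient of $N^3$ for general dynamics or for
state-dependent noise. We also have not verified the hypotheses of
Theorem~\ref{thm:belief} for the nonlinear opinion dynamics used in \cite{WVB}.

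\end{document}
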